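# The Least Redundant Disparity in a Heterogeneous Federation: A Sharp Lower Bound for Local and Global Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamman and Dutta (2024) split the unfairness of a federated model into *Unique*, *Redundant* and *Masked Disparity*. They showed that local fairness yields global fairness exactly when the redundant part vanishes. We determine how small that part can be. For a binary sensitive attribute $Z$, we find the exact range of Redundant Disparity given the group proportions, the Global Disparity, and the heterogeneity $\mathrm I(Z;S)$ across clients $S$. The result holds for any number of clients and labels, and two clients with a binary model attain the whole range. It follows that the redundant share of Global Disparity is never below $\mathrm I(Z;S)/H(Z)$, Theil's segregation index, and that this constant is optimal for every federation. We deduce sharp quantitative forms of three conditions of Hamman and Dutta, and a complete description of the values that their underlying information decomposition can take for a binary target. The proof represents the disparities as weighted areas in a rectangle and establishes a sharp correlation inequality for these areas. With three groups, the lower bound fails.

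## 1 Introduction

In *federated learning* (FL), a model can be audited on the pooled population (*global fairness*) or at each client (*local fairness*). The two audits may disagree when clients serve different demographics. Let $Z$ be the sensitive attribute, $\hat Y$ the prediction and $S$ the client. Using partial information decomposition (PID), Hamman and Dutta (2024) write

$$\mathrm I(Z;\hat Y)=\mathrm{Uni}+\mathrm{Red},\qquad \mathrm I(Z;\hat Y|S)=\mathrm{Uni}+\mathrm{Syn}.\tag{1}$$

The left sides are the Global and Local Disparity. The terms on the right are the Unique, Redundant and Masked Disparity.

Redundant Disparity is what survives perfect local mitigation, so one would like to remove it. Their Theorem 3 shows that it vanishes if $Z\perp S$. Since a learner cannot change client demographics, their Lemma 3 offers a condition on the model instead: $\mathrm{Syn}=0$ and $\hat Y\perp S$. Their Theorem 4 shows that $\mathrm{Syn}=0$ keeps Local Disparity at or below Global Disparity. These statements leave open how much redundancy a heterogeneous federation forces on a model. We answer this exactly in their setting of two groups.

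Our contributions are the following.

- **The exact range of Redundant Disparity:** We prove an explicit lower bound and attain it for all values of the parameters (Theorem 1). This determines every possible PID with a binary target (Corollary 1).
- **Segregation is the least redundant share:** In every federation, the minimum of $\mathrm{Red}/\mathrm I(Z;\hat Y)$ over models equals $\mathrm I(Z;S)/H(Z)$ (Theorem 2).
- **Sharp forms of the known conditions:** We determine how closely the hypotheses of their Lemma 3 can be approached, and we strengthen their Theorem 4 optimally (Theorem 3).
- **Limits beyond two groups:** A three-group example breaks the lower bound. For any number of groups, we find the most redundancy that $\hat Y\perp S$ alone can leave (Theorem 4).

**Related Works.** Duan et al. (2025) compute the accuracy cost of local and global fairness for multi-class models. Our question concerns the decomposition (1) itself, which uses the PID of Bertschinger et al. (2014). Rauh et al. (2021) solve its defining optimization when all three variables are binary, and Sheelo et al. (2026) solve it for Gaussians. Those results evaluate the PID of a given distribution, whereas we optimize over distributions.

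We know of two earlier general lower bounds. Non-negativity gives $\mathrm{Red}\ge \mathrm I(Z;\hat Y)+\mathrm I(Z;S)-H(Z)$. Bertschinger et al. (2014, Lemmas 5 and 9) prove $\mathrm{Red}\ge \mathrm I_{Q_0}(\hat Y;S)$, where $Q_0$ makes $\hat Y$ and $S$ independent given $Z$, and show that the two sides vanish together. This already identifies when $\mathrm{Red}=0$. Together with the extremes of information combining (Land et al., 2005; Sutskever et al., 2005), it also gives the product bound of Theorem 2 for uniform $Z$ and symmetric channels. That route fails for asymmetric channels (Section 4).

Proposition 1 repackages three known facts. Binary-input channels form a lattice (Blackwell, 1953; Bertschinger and Rauh, 2014), the PID is determined by common upper bounds in the Blackwell order (Kolchinsky, 2022), and conditional entropy is an integral of Bayes risks (Liese and Vajda, 2006). Mages and Rohner (2024) build decompositions on the same lattice. Given Proposition 1, the product bound also follows from the FKG inequality (Fortuin et al., 1971). The exact bound requires more, and our main step is to identify the *least correlated* pair of monotone sets of prescribed measures. Figalli et al. (2014) prove a result of similar flavor for radially symmetric measures.

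## 2 Preliminaries

**Notations.** All random variables take finitely many values, and logarithms are natural unless bits are specified. Except in Section 3.3 and Appendix D, $Z\in\{0,1\}$, with $\alpha=\Pr(Z=0)\in(0,1)$ and $\beta=1-\alpha$. We write

$$H=H(Z),\quad G=\mathrm I(Z;\hat Y),\quad L=\mathrm I(Z;\hat Y|S),\quad T=\mathrm I(Z;S),\quad \tau=T/H .$$

The ratio $\tau$ is the segregation index of Theil and Finizza (1971). A *federation* is a law of $(Z,S)$, and a *model* is any $\hat Y$ jointly distributed with it. Our bounds therefore cover shared, personalized and randomized models. Each of our examples can be realized by a shared deterministic model, by taking the feature to be $X=\hat Y$.

**Background on Partial Information Decomposition.**

**Definition 1** (Unique Information; Bertschinger et al., 2014). Let $\Delta_P$ be the set of laws $Q$ of $(Z,\hat Y,S)$ that agree with the true law on $(Z,\hat Y)$ and on $(Z,S)$. Then

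$$\mathrm{Uni}=\min_{Q\in\Delta_P}\mathrm I_Q(Z;\hat Y|S)=H(Z|S)-\max_{Q\in\Delta_P}H_Q(Z|\hat Y,S).$$

Equation (1) then defines $\mathrm{Red}$ and $\mathrm{Syn}$. The fourth PID term is $\mathrm{Uni}'=T-\mathrm{Red}$. The four terms are non-negative and sum to $\mathrm I(Z;\hat Y,S)$.

## 3 Main Results

### 3.1 The Three Disparities as Areas

For a random variable $A$, write $p_z(a)=\Pr(Z=z,A=a)$.

**Definition 2** (Parity Region). Give the rectangle $\Omega=(0,\alpha]\times(0,\beta]$ the measure $d\mu=du\,dv/(u+v)$. The *parity region* of $A$ is

$$N_A=\Big\{(u,v)\in\Omega:\ \sum_a\min\{p_0(a)/u,\ p_1(a)/v\}\ge1\Big\}.$$

Equivalently, some distribution $\pi$ satisfies $u\pi\le p_0$ and $v\pi\le p_1$. In words, one can select mass $u$ from group 0 and mass $v$ from group 1 so that $A$ has exact statistical parity on the selection. The region is a *down-set*: lowering either coordinate keeps a point inside it.

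**Proposition 1.** *We have $\mu(\Omega)=H$ and $\mu(N_A)=H(Z|A)$. Moreover,*

$$\mathrm{Uni}=\mu(N_S\setminus N_{\hat Y}),\qquad \mathrm{Red}=\mu\big(\Omega\setminus(N_{\hat Y}\cup N_S)\big),\qquad \mathrm{Syn}=\mu\big((N_{\hat Y}\cap N_S)\setminus N_{(\hat Y,S)}\big).$$

The proof is in Appendix A. The upper right $x\times y$ corner of $\Omega$ has measure

$$J(x,y)=\int_0^x\!\!\int_0^y\frac{db\,da}{1-a-b}=\phi(1-x-y)-\phi(1-x)-\phi(1-y),\qquad \phi(s)=s\ln s .$$

**Canonical Examples.** A binary variable *flags* mass $x$ of a group if one of its values has probability $x$ and occurs only in that group. Such a variable is the output of a Z-channel. Flagging mass $x$ of group 0 gives the parity region $\{u\le\alpha-x\}$. Flagging mass $y$ of group 1 gives $\{v\le\beta-y\}$.

**Example 1** (Opposite Flags). A lending model approves mass $x$ of group 0 and nobody else. One bank serves mass $y$ of group 1 and nobody else, and a second bank serves the rest. The two parity regions are crossing strips, so

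$$G=J(x,\beta),\qquad T=J(\alpha,y),\qquad \mathrm{Red}=J(x,y).$$

Within each group, one of $\hat Y$ and $S$ is constant. Hence $\mathrm I(\hat Y;S|Z)=0$, the set $\Delta_P$ is a single point, and $\mathrm{Syn}=0$. Exchanging the roles of the groups gives a second example of this kind.

**Example 2** (Aligned Flags). If $\hat Y$ and $S$ flag the same group, the strips are nested and $\mathrm{Red}=\min\{G,T\}$.

### 3.2 Fundamental Limits on Redundant Disparity

For $m\in[0,H]$, let $x(m)\in[0,\alpha]$ and $y(m)\in[0,\beta]$ be the unique solutions of $J(x(m),\beta)=m=J(\alpha,y(m))$. Define

$$R_\alpha(g,t)=\min\big\{J(x(g),y(t)),\ J(x(t),y(g))\big\}.$$

This is the smaller of the redundancies of the two versions of Example 1 with $G=g$ and $T=t$. Our main result says that no choice of clients and labels does better.

**Theorem 1** (Exact Range of Redundant Disparity). *Every federation and every model satisfy*

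$$R_\alpha(G,T)\ \le\ \mathrm{Red}\ \le\ \min\{G,T\}.$$

*Conversely, let $g,t\in[0,H]$ and $R_\alpha(g,t)\le r\le\min\{g,t\}$. Then some binary model on at most two clients has $(G,T,\mathrm{Red},\mathrm{Syn})=(g,t,r,0)$.*

The content is the lower bound, proved in Appendix B. The boundaries of two parity regions may cross many times. We replace them by a staircase of boxes and show, by a second-variation argument, that an extremal staircase needs only one crossing. One crossing is Example 1.

**Corollary 1** (All Decompositions with a Binary Target). *Fix $\alpha$. Non-negative numbers $(q,q',r,s)$ equal $(\mathrm{Uni},\mathrm{Uni}',\mathrm{Red},\mathrm{Syn})$ for some finite-valued $\hat Y$ and $S$ if and only if*

$$q+q'+r+s\le H\qquad\text{and}\qquad r\ge R_\alpha(q+r,\ q'+r).$$

The lower bound also has a simple consequence in product form.

**Theorem 2** (Segregation Is the Least Redundant Share). *We have $R_\alpha(g,t)\ge gt/H$, strictly when $0<g,t<H$. Consequently,*

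$$\mathrm{Red}\ \ge\ \frac{\mathrm I(Z;\hat Y)\,\mathrm I(Z;S)}{H(Z)}=\tau G.\tag{2}$$

*For every federation, the minimum of $\mathrm{Red}/G$ over models with $G>0$ is exactly $\tau$. Moreover, for all $\gamma,\delta\in(0,1)$ there are examples with $\alpha\to0$ and $(G,T,\mathrm{Red})/H\to(\gamma,\delta,\gamma\delta)$.*

Thus $\mathrm{Red}=0$ forces either $Z\perp S$ or a model that is already globally fair. For two groups, the sufficient condition in Theorem 3 of Hamman and Dutta cannot be usefully weakened, and (2) measures the cost of violating it. We next treat their Lemma 3 and Theorem 4.

**Theorem 3** (Sharp Forms of the Sufficient Conditions). *Every federation and every model satisfy*

$$\mathrm{Syn}+\mathrm I(\hat Y;S)\ \ge\ R_\alpha(G,T)\ \ge\ \tau G,\tag{3}$$

$$L-\mathrm{Syn}\ \le\ G-R_\alpha(G,T)\ \le\ (1-\tau)G.\tag{4}$$

*For every $(\alpha,G,T)$, a single example with $\mathrm{Syn}=0$ attains the first inequality in both lines.*

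By (3), a model in a heterogeneous federation can nearly satisfy the hypotheses of their Lemma 3 only if it is nearly globally fair. By (4), zero Masked Disparity gives $L\le(1-\tau)G$, improving their conclusion $L\le G$.

**Remark 1** (Meaning for Audits). Take any model. The minimizer in Definition 1 is a decision rule, depending on group and client, with the same acceptance rate for each group. By (4), its Local Disparity is at most $(1-\tau)G$. So at least a fraction $\tau$ of any Global Disparity can be hidden from local audits by redistributing decisions among clients.

**Remark 2** (Other Decompositions). Among non-negative continuous PIDs whose redundancy depends only on the laws of $(Z,\hat Y)$ and $(Z,S)$, Definition 1 gives the least redundancy (Bertschinger et al., 2014, Lemma 3). Our lower bounds on $\mathrm{Red}$ therefore hold for all of them.

The redistribution in Remark 1 may change accuracy. For equalized odds it need not. Let $Y$ be the true label, with every pair $(z,y)$ of positive probability. Consider the equalized-odds variant of the accuracy–fairness program of Hamman and Dutta. It minimizes $\Pr_Q(\hat Y\ne Y)$ over laws $Q$ with the true $(Z,S,Y)$ marginal, subject to

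$$\mathrm I_Q(Z;\hat Y|Y)\le\epsilon_g,\qquad \mathrm I_Q(Z;\hat Y|Y,S)\le\epsilon_l .$$

We also allow any further restriction on the $(Z,Y,\hat Y)$ marginal, such as their restriction on group-wise true and false positive rates.

**Corollary 2.** *Let $\tau_*=\min_y \mathrm I(Z;S|Y=y)/H(Z|Y=y)$. If $\epsilon_l\ge(1-\tau_*)\epsilon_g$, the local constraint does not change the optimal error.*

Appendix C proves Theorems 2 and 3 and both corollaries.

### 3.3 Beyond Two Groups

**Example 3** (Three Groups). Let $Z$ be uniform on $\{0,1,2\}$. Take two clients with $\Pr(S=1|Z=z)=z/2$, and let $\hat Y=\mathbf 1\{Z=1\}$. Since $\hat Y$ is a function of $Z$, the set $\Delta_P$ is a single point. Hence $\mathrm{Syn}=0$ and $\mathrm{Red}=G-L=\mathrm I(\hat Y;S)=0$. Yet $G\approx0.918$ bits and $T=2/3$ bit.

With three groups, then, the hypotheses of their Lemma 3 can hold nontrivially. Its condition $\hat Y\perp S$ can be checked without demographic data, so it is natural to ask what that condition achieves alone.

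**Theorem 4** (Equal Prediction Rates Across Clients). *Let $Z$ take any finite number of values, and let $\hat Y$ have law $p$. If $\hat Y\perp S$, then*

$$\mathrm{Red}\le H(\hat Y)-\Big(1-\sum_y p(y)^2\Big)\ln 2 .$$

*Equality is attained for every $p$.*

In the worst case, equalizing rates lowers the trivial bound $H(\hat Y)$ by less than one bit. For a balanced binary model it can leave exactly half a bit. Rauh et al. (2017) found this value by enumerating the deterministic functions of two fair bits. Theorem 4, proved in Appendix D, covers randomized targets and all alphabets.

## 4 Numerical Demonstration

The table evaluates the bounds in bits, for $\alpha=1/2$ and $G=T=J(x,1/2)$.

| $x$ | $G=T$ | $\max\{0,G+T-H\}$ | Product bound (2) | Exact minimum $J(x,x)$ |
|---|---|---|---|---|
| 0.10 | 0.108 | 0 | 0.012 | 0.016 |
| 0.25 | 0.311 | 0 | 0.097 | 0.123 |
| 0.40 | 0.610 | 0.220 | 0.372 | 0.420 |
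| 0.45 | 0.758 | 0.517 | 0.575 | 0.617 |

To compare with the bound of Bertschinger et al., let $\hat Y$ and $S$ both flag mass $1/4$ of group 0, which gives the values of $G$ and $T$ in the second row. Under $Q_0$ the pair has law $(1/8,1/8,1/8,5/8)$, so $\mathrm I_{Q_0}(\hat Y;S)\approx0.074$ bits. This is below both $0.097$ and $0.123$. Neither Theorem 1 nor Theorem 2 can therefore be obtained by bounding $\mathrm I_{Q_0}(\hat Y;S)$ from below.

## 5 Discussion

For two groups, heterogeneity makes a definite share of any Global Disparity redundant. That share can be computed from client demographics before training. Theorem 1 is the strongest statement possible in terms of $\alpha$, $G$ and $T$, so any improvement must use finer information about the clients or the model class. The bound is small when $G$ and $T$ are both small, and a particular model may lie well above it. For three or more groups, Example 3 shows that a lower bound must depend on which contrasts between groups the clients reveal. Finding its sharp form remains open.

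## Appendix A: Proof of Proposition 1

For $\theta\in[0,1]$, let

$$e_A(\theta)=\sum_a\min\{(1-\theta)p_0(a),\ \theta p_1(a)\}.$$

This is the Bayes risk of guessing $Z$ from $A$ when the two errors cost $1-\theta$ and $\theta$. It is concave and piecewise linear, and $0\le e_A(\theta)\le\min\{(1-\theta)\alpha,\theta\beta\}$. We use the following classical result.

**Blackwell's theorem for dichotomies** (Blackwell, 1953, Theorem 10; see also Bertschinger and Rauh, 2014, Propositions 9 and 15). *Let $Z$ be binary. If $e_W\le e_A$ on $[0,1]$, then some channel applied to $W$ has an output $A'$ such that $(Z,A')$ and $(Z,A)$ have the same law.*

**Entropy as area.** Substitute $(u,v)=\rho\,(\theta,1-\theta)$, so that $d\mu=d\rho\,d\theta$. The point lies in $N_A$ exactly when $\rho\le e_A(\theta)/(\theta(1-\theta))$. For $p,q>0$, splitting the integral at $\theta=p/(p+q)$ gives

$$\int_0^1\min\Big\{\frac p\theta,\frac q{1-\theta}\Big\}d\theta=p\ln\frac{p+q}p+q\ln\frac{p+q}q=:\Psi(p,q).$$

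The integral is zero if $pq=0$, and we set $\Psi=0$ there. Hence

$$\mu(N_A)=\int_0^1\frac{e_A(\theta)}{\theta(1-\theta)}\,d\theta=\sum_a\Psi(p_0(a),p_1(a))=H(Z|A).\tag{5}$$

Taking $A$ constant gives $\mu(\Omega)=H$.

**The optimal coupling.** Let $e=\min\{e_{\hat Y},e_S\}$. We claim that

$$\max_{Q\in\Delta_P}H_Q(Z|\hat Y,S)=\int_0^1\frac{e(\theta)}{\theta(1-\theta)}\,d\theta=\mu(N_{\hat Y}\cap N_S).\tag{6}$$

The second equality follows from the same substitution. Under any $Q\in\Delta_P$, observing both variables cannot increase the Bayes risk. Thus $e_{(\hat Y,S)}\le e$, and $N_{(\hat Y,S)}\subseteq N_{\hat Y}\cap N_S$. By (5), the maximum is at most the integral.

For the converse, note that $e$ is concave, piecewise linear and zero at both endpoints. Suppose its slope drops by $c_j>0$ at the points $\theta_j\in(0,1)$. Then

$$e(\theta)=\sum_j c_j\min\{(1-\theta)\theta_j,\ \theta(1-\theta_j)\}.$$

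Its endpoint slopes give $\sum_jc_j\theta_j\le\alpha$ and $\sum_jc_j(1-\theta_j)\le\beta$. Define $W$ by

$$\Pr(Z=0,W=j)=c_j\theta_j,\qquad \Pr(Z=1,W=j)=c_j(1-\theta_j),$$

and put the remaining mass of each group on a value of its own. Then $e_W=e$.

By Blackwell's theorem, we can generate from $W$ versions of both $\hat Y$ and $S$. Their joint law $Q$ with $Z$ lies in $\Delta_P$. Data processing gives $H_Q(Z|\hat Y,S)\ge H(Z|W)$, and (5) now proves (6).

The three formulas follow from (1), (5), (6) and Definition 1. ∎

## Appendix B: Proof of Theorem 1

For measurable $\mathcal A,\mathcal B\subseteq\Omega$, with complements taken in $\Omega$, define the *slack*

$$\sigma(\mathcal A,\mathcal B)=\mu(\mathcal A^c\cap\mathcal B^c)-R_\alpha\big(\mu(\mathcal A^c),\mu(\mathcal B^c)\big).$$

It is symmetric in its arguments. By Proposition 1, the lower bound is the statement $\sigma(N_{\hat Y},N_S)\ge0$.

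### B.1 Reduction to Staircases

Call $(\mathcal A_*,\mathcal B_*)$ *more discordant* than $(\mathcal A,\mathcal B)$ if, up to null sets,

$$\mathcal A_*\cap\mathcal B_*\subseteq\mathcal A\cap\mathcal B,\qquad \mathcal A_*^c\cap\mathcal B_*^c\subseteq\mathcal A^c\cap\mathcal B^c,$$

$$\mathcal A\setminus\mathcal B\subseteq\mathcal A_*\setminus\mathcal B_*,\qquad \mathcal B\setminus\mathcal A\subseteq\mathcal B_*\setminus\mathcal A_* .$$

**Lemma 1.** *In this case, $\sigma(\mathcal A_*,\mathcal B_*)\le\sigma(\mathcal A,\mathcal B)$.*

*Proof.* For $x\le x'$ we have $0\le J(x',y)-J(x,y)\le J(x',\beta)-J(x,\beta)$, and likewise in the second variable. So $R_\alpha$ is nondecreasing and 1-Lipschitz in each argument. Put

$$d=\mu(\mathcal A^c\cap\mathcal B^c)-\mu(\mathcal A_*^c\cap\mathcal B_*^c),\quad d_1=\mu(\mathcal A^c)-\mu(\mathcal A_*^c),\quad d_2=\mu(\mathcal B^c)-\mu(\mathcal B_*^c).$$

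The second inclusion gives $d\ge0$. The last two give $d_1\le d$ and $d_2\le d$. The first gives

$$d_1+d_2=d-\big[\mu(\mathcal A\cap\mathcal B)-\mu(\mathcal A_*\cap\mathcal B_*)\big]\le d .$$

Hence the $R_\alpha$ term of $(\mathcal A,\mathcal B)$ exceeds that of $(\mathcal A_*,\mathcal B_*)$ by at most $\max\{d_1,0\}+\max\{d_2,0\}\le d$. ∎

A *staircase with $n$ boxes* consists of corners $(u_i,v_i)$ satisfying

$$0=u_0\le\dots\le u_n=\alpha,\qquad \beta=v_0\ge\dots\ge v_n=0,$$

together with a black or white color for each box $D_i=(u_{i-1},u_i]\times(v_i,v_{i-1}]$. The boxes and the two regions

$$U^-=\bigcup_{0<i<n}(0,u_i]\times(0,v_i],\qquad U^+=\bigcup_{0<i<n}(u_i,\alpha]\times(v_i,\beta]$$

partition $\Omega$. The *pair* of the staircase is

$$\mathcal A_*=U^-\cup(\text{black boxes}),\qquad \mathcal B_*=U^-\cup(\text{white boxes}).$$

**Lemma 2.** *Some staircase pair is more discordant than $(N_{\hat Y},N_S)$.*

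*Proof.* The ray with parameter $\theta\in(0,1)$ leaves $N_A$ at the point

$$b_A(\theta)=\Big(\frac{e_A(\theta)}{1-\theta},\ \frac{e_A(\theta)}{\theta}\Big)\in[0,\alpha]\times[0,\beta].$$

By the formula for $e_A$, the first coordinate is nondecreasing in $\theta$ and the second is nonincreasing.

The function $e_{\hat Y}-e_S$ is piecewise linear. Choose $0=\theta_0<\dots<\theta_n=1$ so that it vanishes at each $\theta_i$ and does not change sign on any $[\theta_{i-1},\theta_i]$. For $0<i<n$, take $b_{\hat Y}(\theta_i)=b_S(\theta_i)$ as corner $i$. Color $D_i$ black if $e_{\hat Y}\ge e_S$ on $[\theta_{i-1},\theta_i]$, and white otherwise.

For $\theta\in(\theta_{i-1},\theta_i)$, both exit points lie in the closed box $[u_{i-1},u_i]\times[v_i,v_{i-1}]$, and so does the segment between them. Up to null sets, $N_{\hat Y}\setminus N_S$ therefore lies in the black boxes and $N_S\setminus N_{\hat Y}$ in the white boxes.

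Both parity regions are down-sets, so both contain $U^-$. Neither meets $U^+$. Indeed, a point of a region that exceeded corner $i$ in both coordinates would force the ray $\theta_i$ to stay in that region beyond its exit point. ∎

### B.2 An Extremal Staircase Needs Only One Crossing

**Lemma 3** (Overlap of Opposite Rectangles). *Fix $0\le u_0<u_3$ and $0\le w_0<w_3$. For $u_0<u_1<u_2<u_3$ and $w_0<w_1<w_2<w_3$, let*

$$E=(u_1,u_3]\times(w_1,w_3],\qquad F=(u_0,u_2]\times(w_0,w_2].$$

*No such point $(u_1,w_1,u_2,w_2)$ is a local maximum of $\mu(E\cap F)$ subject to fixed $\mu(E)$ and $\mu(F)$.*

*Proof.* Write $k(u,w)=1/(u+w)$ and $k_{ij}=k(u_i,w_j)$. The three measures are smooth in the four variables. The two constraint gradients are nonzero and have disjoint supports. At a local maximum there are therefore multipliers $\lambda,\kappa$ such that

$$\Lambda=\mu(E\cap F)-\lambda\mu(E)-\kappa\mu(F)$$

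is stationary, and its Hessian is negative semidefinite on the tangent space of the constraints. We find a tangent direction in which the Hessian is positive.

*Stationarity.* We have

$$\partial_{u_1}\Lambda=-\int_{w_1}^{w_3}(\mathbf 1\{w<w_2\}-\lambda)\,k(u_1,w)\,dw=0,$$

$$\partial_{u_2}\Lambda=\int_{w_0}^{w_2}(\mathbf 1\{w>w_1\}-\kappa)\,k(u_2,w)\,dw=0.\tag{7}$$

In particular, $\lambda,\kappa\in(0,1)$.

*Second derivatives.* Use $\partial_uk=-k^2$ and subtract a multiple of each stationarity equation:

$$\partial_{u_1}^2\Lambda=\int_{w_1}^{w_3}(\mathbf 1\{w<w_2\}-\lambda)\,\big(k(u_1,w)-k_{12}\big)\,k(u_1,w)\,dw\ \ge0,$$

$$\partial_{u_2}^2\Lambda=\int_{w_0}^{w_2}(\mathbf 1\{w>w_1\}-\kappa)\,\big(k_{21}-k(u_2,w)\big)\,k(u_2,w)\,dw\ \ge0 .$$

In each integrand, the first two factors have the same sign. Exchanging the axes gives $\partial_{w_1}^2\Lambda\ge0$ and $\partial_{w_2}^2\Lambda\ge0$. The only nonzero mixed derivatives are

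$$\Lambda_{u_1w_1}=(1-\lambda)k_{11},\quad \Lambda_{u_2w_2}=(1-\kappa)k_{22},\quad \Lambda_{u_1w_2}=-k_{12},\quad \Lambda_{u_2w_1}=-k_{21}.$$

*A bound on the multiplier.* Put $\nu_j=w_j/(u_2+w_j)$ and $\ell_j=-\ln(1-\nu_j)\ge0$. By (7), and because $-\ln(1-\nu)/\nu$ is increasing,

$$1-\kappa=\frac{\ell_1-\ell_0}{\ell_2-\ell_0}\le\frac{\ell_1}{\ell_2}\le\frac{\nu_1}{\nu_2}=\frac{w_1(u_2+w_2)}{w_2(u_2+w_1)}\le\frac{(u_1+w_1)(u_2+w_2)}{(u_1+w_2)(u_2+w_1)}=\frac{k_{12}k_{21}}{k_{11}k_{22}}.\tag{8}$$

*The direction.* Both partial derivatives of $\mu(E)$ are negative, and both of $\mu(F)$ are positive. So there is a tangent direction with $(du_j,dw_j)=(\xi_j,-\eta_j)$ and $\xi_j,\eta_j>0$ for $j=1,2$. The two pairs may be scaled separately. Scale them so that

$$(1-\lambda)k_{11}\xi_1\eta_1=(1-\kappa)k_{22}\xi_2\eta_2=1 .$$

Drop the non-negative diagonal terms. By the AM–GM inequality and (8), half the Hessian form in this direction is at least

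$$k_{12}\xi_1\eta_2+k_{21}\xi_2\eta_1-2\ \ge\ 2\sqrt{\frac{k_{12}k_{21}}{(1-\lambda)(1-\kappa)k_{11}k_{22}}}-2\ \ge\ \frac2{\sqrt{1-\lambda}}-2\ >0 .$$

This contradicts local maximality. ∎

**Lemma 4.** *Every staircase pair has non-negative slack.*

*Proof.* We use induction on $n$. For $n=1$, the pair consists of $\Omega$ and $\emptyset$, and the slack is $-R_\alpha(0,H)=0$.

Let $n\ge2$. We first show that an $n$-box staircase of negative slack has alternating colors and no empty box. If two neighboring boxes share a color, delete their common corner. The merged box contains both, and $U^\pm$ shrink. The new staircase is more discordant and has $n-1$ boxes, which contradicts Lemma 1 and the induction hypothesis. An empty box can be recolored to match a neighbor without changing the pair, so it is excluded too.

For $n=2$ with alternating colors, the pair consists of the strips $\{u\le u_1\}$ and $\{v\le v_1\}$. If their complements have measures $g$ and $t$, the intersection of the complements has measure $J(x(g),y(t))\ge R_\alpha(g,t)$.

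Now let $n\ge3$, and suppose some staircase has negative slack. Among staircases with the same coloring and the same $\mu(\mathcal A_*)$ and $\mu(\mathcal B_*)$, choose one minimizing $\mu(U^-)$. It exists because the corners range over a compact set and all these measures depend continuously on them. Since

$$\mu(U^+)=H-\mu(\mathcal A_*)-\mu(\mathcal B_*)+\mu(U^-),$$

the minimizer also has negative slack. It therefore has no empty box, so all inequalities between its corners are strict. By symmetry, take $D_1$ and $D_3$ black and $D_2$ white.

Set $w_j=v_{3-j}$ for $j=0,\dots,3$. Moving corners 1 and 2 changes the pair only inside $(u_0,u_3]\times(w_0,w_3]$. Within that rectangle, in the notation of Lemma 3, $\mathcal A_*^c$ is $E$, $\mathcal B_*$ is $F$, and $U^-$ is $F\setminus E$. Minimality thus makes $\mu(E\cap F)$ a local maximum subject to fixed $\mu(E)$ and $\mu(F)$. This contradicts Lemma 3. ∎

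### B.3 Completing the Proof

Lemmas 1, 2 and 4 give $\sigma(N_{\hat Y},N_S)\ge0$, which is the lower bound. The upper bound is immediate from Proposition 1.

For the converse, take the version of Example 1 that attains $R_\alpha(g,t)$, and keep its law of $(Z,S)$. For $c,s\in[0,1]$, consider the binary channel

$$\big(\Pr(\hat Y=1|Z=0),\ \Pr(\hat Y=1|Z=1)\big)=(1-s)(c,c)+s(0,1).$$

For fixed $c$, the function $s\mapsto G$ is convex, vanishes only at $s=0$, and equals $H$ at $s=1$. It is therefore strictly increasing. By joint continuity, the unique $s(c)$ with $G=g$ is continuous in $c$.

At $c=0$ the model flags group 1, and at $c=1$ it flags group 0. So one end of this path has $\mathrm{Red}=R_\alpha(g,t)$, and by Example 2 the other has $\mathrm{Red}=\min\{g,t\}$. The integrand in (6) is bounded by 1 and continuous in the channel, so $\mathrm{Red}$ is continuous along the path. It thus takes the value $r$.

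Finally, choose as the joint law a minimizer in Definition 1. This preserves $G$, $T$ and $\mathrm{Red}$, and makes $\mathrm{Syn}=0$. ∎

## Appendix C: Remaining Proofs for Section 3.2

**Proof of Corollary 1.** Necessity follows from Theorem 1 and $\mathrm I(Z;\hat Y,S)\le H$. For sufficiency, Theorem 1 supplies $(\hat Y,S)$ with PID terms $(q,q',r,0)$. Let $V$ be a fair bit and $B\sim\mathrm{Bern}(\omega)$, independent of each other and of $(Z,\hat Y,S)$. Put

$$\hat Y'=(\hat Y,V),\qquad S'=\big(S,\ B,\ B\cdot(V\oplus Z)\big).$$

The added coordinates of $\hat Y'$ are independent of $(Z,\hat Y)$, and those of $S'$ are independent of $(Z,S)$. So the parity regions, and hence the first three terms, are unchanged. The pair $(\hat Y',S')$ reveals $Z$ when $B=1$ and adds no information when $B=0$. Its synergy is therefore $\omega(H-q-q'-r)$, and we choose $\omega$ to make this equal $s$. ∎

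**Proof of Theorem 2.** For $a<a'$ and $b<b'$,

$$(1-a-b')(1-a'-b)-(1-a-b)(1-a'-b')=(a'-a)(b'-b)>0 .$$

Take reciprocals of the two products and integrate over $0<a<x<a'<\alpha$ and $0<b<y<b'<\beta$. With $r=J(x,y)$, $g=J(x,\beta)$ and $t=J(\alpha,y)$, this gives

$$r\,(H-g-t+r)\ \ge\ (g-r)(t-r),$$

which is $rH\ge gt$. The inequality is strict when $0<g,t<H$. It applies to both terms in $R_\alpha$, so Theorem 1 gives (2).

In any federation, the model $\hat Y=Z$ has $N_{\hat Y}=\emptyset$. Hence $G=H$ and $\mathrm{Red}=T$, which attains the ratio $\tau$.

For the last claim, take Example 1 with $x=\gamma\alpha$ and $y=\beta-\alpha^\delta$, for small $\alpha$. The sets $\Omega$, $N_{\hat Y}$, $N_S$ and $N_{\hat Y}\cap N_S$ are rectangles at the origin, with respective measures

$$\Psi(\alpha,\beta),\quad \Psi((1-\gamma)\alpha,\beta),\quad \Psi(\alpha,\alpha^\delta),\quad \Psi((1-\gamma)\alpha,\alpha^\delta).$$

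For $p\le q$ we have $\Psi(p,q)=p\,(\ln(q/p)+O(1))$. After division by $\alpha\ln(1/\alpha)$, the four measures tend to $1$, $1-\gamma$, $1-\delta$ and $(1-\gamma)(1-\delta)$. Proposition 1 gives the claim. ∎

**Proof of Theorem 3.** By (1) and the chain rule,

$$\mathrm{Red}-\mathrm{Syn}=G-L=\mathrm I(\hat Y;S)-\mathrm I(\hat Y;S|Z).$$

Hence $\mathrm{Syn}+\mathrm I(\hat Y;S)\ge\mathrm{Red}$ and $L-\mathrm{Syn}=G-\mathrm{Red}$. Theorems 1 and 2 now give (3) and (4). The minimizing version of Example 1 has $\mathrm{Red}=R_\alpha(G,T)$ and $\mathrm{Syn}=\mathrm I(\hat Y;S|Z)=0$, so it attains both first inequalities. ∎

**Proof of Corollary 2.** Let $Q$ satisfy every constraint except possibly the local one. For each $y$, replace the conditional law of $(Z,\hat Y,S)$ given $Y=y$ by a corresponding minimizer from Definition 1. The marginals on $(Z,S,Y)$ and $(Z,Y,\hat Y)$ are unchanged, so the error and all other constraints are unaffected. Applying (2) for each $y$, the new local disparity is at most

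$$(1-\tau_*)\sum_y\Pr(Y=y)\,\mathrm I_Q(Z;\hat Y|Y=y)\le(1-\tau_*)\epsilon_g\le\epsilon_l .\qquad∎$$

## Appendix D: Proof of Theorem 4

**Lemma 5.** *If $A$ and $A'$ have laws $q$ and $q'$, then under any coupling*

$$-\sum_yq(y)\log_2q'(y)\ge\Pr(A\ne A').$$

*Proof.* Let $y^*$ maximize $q'$, and put $b=q'(y^*)$ and $a=q(y^*)$. If $b\le1/2$, the left side is at least 1. If $b=1$, either the left side is infinite or $A=A'$ almost surely.

Otherwise the left side is at least $f(a)=-a\log_2b-(1-a)\log_2(1-b)$, while $\Pr(A\ne A')\le\min\{1,\,2-a-b\}$. For $a\le1/2$, we have $f(a)\ge f(1/2)\ge1$. On $[1/2,1]$, the function $f(a)-(2-a-b)$ is affine. It is non-negative at both endpoints, because $f(1/2)\ge1$ and $-\log_2b\ge1-b$. ∎

**Proof of Theorem 4.** Let $P$ be the true law and let $Q$ attain the minimum in Definition 1. Under $P$, draw $\hat Y'$ from $Q(\hat Y=\cdot\,|S)$ using fresh randomness. Then $\hat Y'$ has law $p$. It is independent of $\hat Y$, because $S$ is.

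Marginalizing out $S$ cannot increase relative entropy, so

$$\mathrm{Uni}=D\big(Q_{ZS\hat Y}\,\big\|\,P_{ZS}\,Q_{\hat Y|S}\big)\ge D\big(P_{Z\hat Y}\,\big\|\,P_{Z\hat Y'}\big).$$

This step is the comparison with deficiency in Banerjee et al. (2018). Add $H(\hat Y|Z)$ to both sides and apply Lemma 5 conditionally on each value of $Z$:

$$H(\hat Y)-\mathrm{Red}=H(\hat Y|Z)+\mathrm{Uni}\ \ge\ -\sum_{z,y}\Pr(Z=z,\hat Y=y)\ln\Pr(\hat Y'=y|Z=z)\ \ge\ \Pr(\hat Y\ne\hat Y')\ln2 .$$

Since $\Pr(\hat Y\ne\hat Y')=1-\sum_yp(y)^2$, the bound follows.

For equality, let $S$ be an independent copy of $\hat Y$, and let $Z$ be the unordered pair $\{\hat Y,S\}$. Then $(Z,\hat Y)$ and $(Z,S)$ have the same law. So $\Delta_P$ contains a law with $\hat Y=S$, and $\mathrm{Uni}=0$. Finally, $H(\hat Y|Z)=\Pr(\hat Y\ne S)\ln2=\big(1-\sum_yp(y)^2\big)\ln2$. ∎
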